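# Self-dual cones and the exact complexity of finite methods for augmented barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Vial showed that, for some special cones and quadratic forms, the analytic center of an augmented self-concordant barrier can be computed by a *finite* method, one whose iteration count does not depend on the data. We determine how far this property extends when the cone is accessible only through a local oracle for a $\nu$-normal barrier and its conjugate. Suppose that the bilinear form is nonnegative on the cone. We prove that the deterministic worst-case complexity of passing from a point of condition number at most $\kappa_0$ to a point of condition number at most $\nu^8$ is $\min\{\nu,\log_2\log_\nu\kappa_0\}+O(1)$ calls. The best deterministic finite method reaches the region of quadratic convergence in $(1+o(1))\nu$ calls. The lower bounds hold for self-dual cones, even if the oracle returns all derivatives. If nonnegativity may fail by an arbitrarily small amount, and the oracle supplies no separating vectors, then the complexity in dimension $n$ with $\nu=n+1$ is still finite, but it is at least $2^{n-5}$.

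**Keywords** Augmented barrier, finite methods, lower complexity bounds, self-dual cones.

## 1 Introduction

Complexity estimates for interior point methods usually contain the logarithm of a condition number. A remarkable exception was found by Nesterov and Vial [13] in the problem

$$\min_x\ \big[\Phi(x)\equiv\tfrac12\langle Qx,x\rangle+F(x)\big], \tag{1.1}$$

where $Q$ is positive semidefinite and $F$ is a $\nu$-normal (self-concordant and $\nu$-logarithmically homogeneous) barrier for a proper cone $K\subset R^n$. Their path-following scheme needs $O(\sqrt\nu\ln(\nu\kappa))$ iterations, where $\kappa$ is a condition number of the starting point. For three scaling problems they wrote down a well-conditioned starting point, and so obtained the bound $O(\sqrt\nu\ln\nu)$ for all data. They called methods with a data-independent bound *finite*, and hoped that more problems would admit them.

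In all three problems, $\langle Qx,y\rangle\ge0$ for $x,y\in K$. We call such a form *positive on $K$*. This suggests the following question:

> *What is the cost of a finite method if we keep the positivity of the form and give up the special structure of the cone?*

We answer it in the black-box model. The method knows $Q$, and it may ask for all local information about $F$, or about the conjugate barrier $F_*$, at points of its choice. Let $\mathcal N(\nu,\kappa_0)$ be the number of calls that a deterministic method needs, for positive forms, to reduce the condition number from $\kappa_0$ to $\nu^8$. We prove that

$$\mathcal N(\nu,\kappa_0)=\min\{\nu,\ \log_2\log_\nu\kappa_0\}+O(1),\qquad \nu\ge4,\quad \nu^2\le\kappa_0\le\infty. \tag{1.2}$$

The error term is an absolute additive constant. The same proofs show that the best deterministic finite method reaches the region of quadratic convergence in between $\lfloor\nu\rfloor-3$ and $\nu+O(\sqrt\nu\ln\nu)$ calls. Thus finite polynomial complexity survives on general cones, but the bound $O(\sqrt\nu\ln\nu)$ does not.

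Our second result is that the polynomial bound is unstable. For any $\alpha>0$, consider the forms that are within a factor $1+\alpha$ of a positive form. For $\nu=n+1$, their complexity lies between $2^{n-5}$ and $n^{O(n)}$. Here it matters that a call outside the domain returns no separating vector. In this model, a class can therefore have finite complexity without having finite *polynomial* complexity.

The published improvements for (1.1) that we know concern the orthant, where the problem goes back to Khachiyan and Kalantari [8]. For M-matrices, Vladu [16] reduced the iteration count to $\tilde O(n^{1/3})$, and Liu, Sidford and Tu [10] made it polylogarithmic. Both bounds contain logarithms of the data. For nonnegative matrices, a data-independent scaling algorithm is given in [9].

We know of no published lower bound for finite methods for (1.1). The lower bounds for linear programming in [1, 15] restrict the trajectory of the method, while ours restrict only its information. The second-order oracle bounds of [2] contain a double logarithm of the accuracy, but they concern functions with Lipschitz Hessian.

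Our lower bounds use the resisting oracle technique of Nemirovski and Yudin [11], with one hidden sign revealed per call. The difficulty is to hide the signs from $F$ and $F_*$ simultaneously, and up to the boundary, while losing nothing in positivity and almost nothing in $\nu$. The main work of the paper is the construction of self-dual cones that do this.

Section 2 describes the model. Section 3 gives the short proof of the upper bound in (1.2). The cones and their barriers are built in Section 4, and the lower bounds are derived in Section 5. Section 6 comments on the scope of the results.

## 2 Positive forms and barrier oracles

Throughout, $\nu\ge4$, the constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm. For a set $S$ we write $S^*=\{y:\langle s,y\rangle\ge0\ \forall s\in S\}$. Denote

$$\|y\|_Q=\langle Qy,y\rangle^{1/2},\qquad \theta_x(y)=\langle F''(x)y,y\rangle^{1/2},\qquad F_*(s)=\max_x\,[-\langle s,x\rangle-F(x)].$$

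We use the following standard facts [12]. The map $x\mapsto s=-F'(x)$ is a bijection from $\operatorname{int}K$ onto $\operatorname{int}K^*$, with inverse $-F_*'$. It satisfies

$$\langle s,x\rangle=\nu,\qquad \theta_x(y)\le\langle s,y\rangle\le\sqrt\nu\,\theta_x(y),\quad y\in K. \tag{2.1}$$

Moreover, $x\pm h\in K$ whenever $\theta_x(h)\le1$. Consequently,

$$\theta_x(y)\,x-y\in K,\qquad \langle s,y\rangle\,x-y\in K,\qquad y\in K. \tag{2.2}$$

We always assume that $\|y\|_Q>0$ on $K\setminus\{0\}$. Then (1.1) has a solution $x^*$, with $Qx^*=-F'(x^*)$ and $\|x^*\|_Q^2=\nu$. Following [13], let $\gamma_l(x)$ and $\gamma_u(x)$ be the best constants in

$$\gamma_l(x)\,\theta_x^2(y)\le\|y\|_Q^2\le\gamma_u(x)\,\langle F'(x),y\rangle^2,\qquad y\in K, \tag{2.3}$$

and let $\kappa(x)=\gamma_u(x)/\gamma_l(x)$. This number is invariant under linear changes of variables.

Let $\lambda(x)$ be the Newton decrement of $\Phi$. By Theorem 4 of [13], if $\gamma_u\ge\gamma_l>0$ are valid constants in (2.3), then the path-following scheme started at $x/\sqrt{\gamma_u}$ finds a point with $\lambda\le2/9$ in $O(\sqrt\nu\ln(\nu\gamma_u/\gamma_l))$ iterations.

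**Definition 1** *The matrix $Q$ is* positive on $K$ *if $\langle Qx,y\rangle\ge0$ for all $x,y\in K$. For $\alpha\in[0,1]$, it is* $\alpha$-positive *if $Q\preceq\tilde Q\preceq(1+\alpha)Q$ for some symmetric $\tilde Q$ that is positive on $K$.*

The forms in problems (5.11), (5.15) and (5.20) of [13] are positive. So is $Q=I$ on any self-dual cone. Replacing $Q$ by $\tilde Q$ changes $\kappa(x)$ by a factor of at most $1+\alpha$.

**Lemma 1** *Let $Q$ be positive on $K$, let $x\in\operatorname{int}K$ and $s=-F'(x)$. Then for all $y\in K$,*

$$\|y\|_Q^2\le\langle s,y\rangle\,\langle Qx,y\rangle, \tag{2.4}$$

$$\langle Qx,y\rangle\ge\frac{\|x\|_Q\,\|y\|_Q}{\nu\sqrt{\kappa(x)}}. \tag{2.5}$$

Proof:
Multiplying the first vector in (2.2) by $Qy\in K^*$ gives $\|y\|_Q^2\le\theta_x(y)\langle Qx,y\rangle$. Now (2.4) follows from (2.1). For (2.5), use $\theta_x(y)\le\|y\|_Q/\sqrt{\gamma_l(x)}$ and $\|x\|_Q\le\nu\sqrt{\gamma_u(x)}$. □

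**Lemma 2** *Let $Q$ be $\alpha$-positive and $x\in\operatorname{int}K$.*

*1) If $-F'(x)=Qz$, then $\gamma_u(x)\le(1+\alpha)\|x\|_Q^2$ and $\gamma_l(x)\ge\|z\|_Q^{-2}$.*

*2) If $\lambda(x)\le2/5$, then $\kappa(x)\le162\,\nu^3$.*

Proof:
1) Let $s=-F'(x)$ and $y\in K$. Inequality (2.4) for $\tilde Q$ gives $\|y\|_Q\le\|y\|_{\tilde Q}\le\langle s,y\rangle\|x\|_{\tilde Q}$. Also $\theta_x(y)\le\langle Qz,y\rangle\le\|z\|_Q\|y\|_Q$.

2) By the first part, $\kappa(x^*)\le2\nu^2$. Self-concordance gives $\theta_x(x^*-x)\le\lambda(x)/(1-\lambda(x))\le2/3$, so the norms $\theta_x$ and $\theta_{x^*}$ agree within a factor 3. Hence $\gamma_l(x)\ge\gamma_l(x^*)/9$ and, by (2.1), $\gamma_u(x)\le9\nu\gamma_u(x^*)$. □

We call $x\in\operatorname{int}K$ *well conditioned* if $\kappa(x)\le\nu^8$. By Lemma 2, every point of the standard region of quadratic convergence, $\lambda(x)<2/(3+\sqrt5)$, is well conditioned. Lower bounds for finding a well-conditioned point therefore apply to reaching that region too.

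**Definition 2** *A* method *is given $n$, $\nu$, $Q$ and a point $\hat x\in\operatorname{int}K$. In one* call *it names a nonzero point and one of the functions $F$, $F_*$. If the point is outside the open domain of that function, the oracle says so. Otherwise the oracle returns the germ of the function at the point, and in particular all existing derivatives. All other computations are free.*

Thus $\mathcal N(\nu,\kappa_0)$ is the least $N$ such that some deterministic method outputs a well-conditioned point within $N$ calls on every instance, of any dimension, with parameter $\nu$, positive $Q$ and $\kappa(\hat x)\le\kappa_0$. Finite methods correspond to $\kappa_0=\infty$.

## 3 Finding a well-conditioned point

Consider the following scheme:

$$\left.\begin{array}{ll}\text{Initialization:}& z_1=\hat x/\|\hat x\|_Q.\\ \text{Iteration } k\ge1:& x_k=-F_*'(Qz_k),\quad r_k=\|x_k\|_Q.\\ &\text{If } r_k\le\nu^3,\text{ output } x_k;\text{ else set } z_{k+1}=z_k+x_k/r_k.\end{array}\right\} \tag{3.1}$$

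This is a perceptron algorithm, and the first half of its analysis is Novikoff's argument [14]. The conjugate barrier plays a role similar to that of the deep-separation oracle in [4].

**Theorem 1** *Let $Q$ be positive on $K$ and $\kappa(\hat x)\le\kappa_0$, where $\kappa_0\ge\nu^2$. Then (3.1) outputs a well-conditioned point after at most $\min\{\nu+1,\lceil\log_2\log_\nu\kappa_0\rceil\}$ calls. A point with $\lambda\le2/9$ can be found in $O(\sqrt\nu\ln\nu)$ further calls.*

Proof:
We have $z_k\in\operatorname{int}K$, so $Qz_k\in\operatorname{int}K^*$ by (2.5), and the scheme is well defined. Note that $\langle Qz_k,x_k\rangle=\nu$.

Every nonterminal iteration increases $\|z_k\|_Q^2$ by $1+2\nu/r_k\le1+2\nu^{-2}$. Inequality (2.4) at $x^*$ gives $\langle Qx^*,y\rangle\ge\|y\|_Q$ on $K$. Hence, if iteration $k$ is reached,

$$k^2\le\langle Qx^*,z_k\rangle^2\le\nu\|z_k\|_Q^2\le\nu k(1+2\nu^{-2}).$$

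So $k\le\nu+1$ and $\|z_k\|_Q\le\nu$. By Lemma 2, the constants $\gamma_u=\nu^6$ and $\gamma_l=\nu^{-2}$ are valid at the output. The output is therefore well conditioned, and Theorem 4 of [13] gives the last assertion.

Next, (2.4) at $x_k$ and the inequality between the arithmetic and geometric means give

$$\langle Qz_{k+1},y\rangle=\langle Qz_k,y\rangle+\langle Qx_k,y\rangle/r_k\ge2\|y\|_Q/\sqrt{r_k},\qquad y\in K.$$

Taking $y=x_{k+1}$, we get $r_{k+1}\le\nu\sqrt{r_k}$. By (2.5), $r_1\le\nu^2\sqrt{\kappa_0}$. Thus $r_k\le\nu^2\kappa_0^{2^{-k}}$, which is at most $\nu^3$ once $2^k\ge\log_\nu\kappa_0$. □

## 4 A family of self-dual cones

Fix $n\ge3$, $\nu\ge n+1$ and $0<\epsilon\le c\,\nu^{-5}$, where $c$ is a sufficiently small absolute constant. For $2\le k\le n$ define

$$\zeta_k=\epsilon^{\,5\cdot2^{n-k}-4},\qquad t_k=\epsilon^2\zeta_k^2,\qquad \tau_k=\epsilon^3\zeta_k^2. \tag{4.1}$$

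Then $\zeta_n=\epsilon$ and $\zeta_k=\epsilon\,\tau_{k+1}$.

The hidden data is a vector $\sigma\in\{\pm1\}^n$ with $\sigma_1=\sigma_2=1$. We say that an object *has level $k$* if it depends on $\sigma$ only through $\sigma_1,\dots,\sigma_k$. Let $e_1,\dots,e_n$ be the standard basis, and let $P_k$ be the orthogonal projector onto the span of $e_{k+1},\dots,e_n$. Put

$$y^{(i)}=\sigma_i\langle e_i,y\rangle,\qquad u_k=\sum_{i\le k}\sigma_ie_i,\qquad T_k(y)=\langle u_k,y\rangle,\qquad a_{ki}=\sigma_ie_i+\tau_ku_k\quad(i\le k).$$

When $T_k(y)>0$, let

$$m_k(y)=\min_{i\le k}\frac{\langle a_{ki},y\rangle}{T_k(y)}=\tau_k+\min_{i\le k}\frac{y^{(i)}}{T_k(y)},\qquad p_k(y)=\frac{\|P_ky\|}{T_k(y)}.$$

Finally, define the open set $Z_k(t)=\{y: T_k(y)>0,\ m_k(y)<t\}$. All these objects have level $k$. We omit the index $k$ in proofs where it is fixed.

### 4.1 The cones

Call a set $S$ *acute* if $S\subset S^*$. Every acute set lies in a self-dual cone (see Barker and Foran [3]). Indeed, by Zorn's lemma it lies in a maximal acute set $C$. Since $C\cup\{y\}$ is acute for each $y\in C^*$, we have $C=C^*$. Note that self-dual cones are proper.

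The building blocks of the construction are the sets

$$A_k=\{a_{ki}+w+\|w\|^2u_k:\ i\le k,\ w=P_kw,\ \|w\|\le\zeta_k\}.$$

They are acute, since the product of two elements is at least $\|w\|^2+\|w'\|^2+\langle w,w'\rangle\ge0$.

**Lemma 3** *Let $x,y\in A_k^*\setminus\{0\}$. Then $T_k(y)>0$, $m_k(y)\ge0$, and*

$$p_k(y)\le2\sqrt{m_k(y)}\qquad\text{if } m_k(y)\le\zeta_k^2, \tag{4.2}$$

$$m_k(y)\le\frac{2\langle x,y\rangle}{T_k(x)T_k(y)}+16\,m_k(x)+6\tau_k\qquad\text{if } m_k(x)\le\zeta_k^2/16. \tag{4.3}$$

Proof:
Taking $w=0$ gives $y^{(i)}+\tau T(y)\ge0$ for $i\le k$. Summing, we get $T(y)\ge0$. If $T(y)=0$, these $k$ coordinates vanish. Then $\langle w,y\rangle\ge0$ for all admissible $w$, so $y=0$. Hence $T(y)>0$ and $m(y)\ge0$.

We may now assume $T(x)=T(y)=1$. Choosing $w$ opposite to $Py$ gives

$$r\,p(y)\le m(y)+r^2,\qquad 0\le r\le\zeta. \tag{4.4}$$

Inequality (4.2) follows by taking $r=\sqrt{m(y)}$, or by letting $r\to0$ if $m(y)=0$.

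If $m(x)\le\zeta^2/16$, we can take $r=2p(x)\le\zeta$ in (4.4). This gives $p(x)p(y)\le\frac12m(y)+8m(x)$. Therefore

$$m(y)\le\sum_{i\le k}(x^{(i)}+\tau)(y^{(i)}+\tau)\le\langle x,y\rangle+p(x)p(y)+3\tau\le\langle x,y\rangle+\tfrac12m(y)+8m(x)+3\tau,$$

which is (4.3). □

We start from the Lorentz cone

$$K_2=L=\{y:\ y^{(1)},y^{(2)}\ge0,\ 2y^{(1)}y^{(2)}\ge\|P_2y\|^2\}.$$

It is self-dual and contains $A_2$. Given $K_k$, set

$$W_k=\{y\in K_k:\ \|P_ky\|\le\zeta_kT_k(y)\}.$$

For $k<n$, let $K_{k+1}$ be a self-dual cone containing $W_k\cup A_{k+1}$. We make this choice once for each $(\sigma_1,\dots,\sigma_{k+1})$, so that $K_k$ and $W_k$ have level $k$.

**Lemma 4** *The construction is well defined. For $2\le k\le l\le n$ we have*

$$A_k\subset W_k\subset K_l\subset W_k^*\subset A_k^*, \tag{4.5}$$

$$W_k\setminus\{0\}\subset Z_l(2\tau_l)\quad\text{if } l>k, \tag{4.6}$$

$$W_k^*\cap Z_k(\zeta_k^2/100)\subset W_k. \tag{4.7}$$

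*In particular, $W_k,K_k,\dots,K_n$ coincide inside $Z_k(\zeta_k^2/100)$.*

Proof:
Suppose that $K_k$ is self-dual and contains $A_k$. Then $K_k\subset A_k^*$. Also $A_k\subset W_k$, since $T_k\ge1$ on $A_k$.

Let $k<n$ and $y\in W_k\setminus\{0\}$, scaled so that $T_k(y)=1$. Then $\|P_ky\|\le\zeta_k$, $y^{(i)}\ge-\zeta_k$ for $i\le k+1$, and $T_{k+1}(y)\ge\frac12$. So for every $a\in A_{k+1}$,

$$\langle a,y\rangle\ge\tfrac12\tau_{k+1}-2\zeta_k\ge0.$$

Hence $W_k\cup A_{k+1}$ is acute and $K_{k+1}$ exists. Moreover,

$$p_{k+1}(y)\le2\zeta_k\le\zeta_{k+1},\qquad m_{k+1}(y)\le\tau_{k+1}+2\zeta_k<2\tau_{k+1}.$$

Thus $W_k\subset W_{k+1}$. Now (4.5) and (4.6) follow by induction and duality.

Let $y\in W_k^*$ with $m(y)<\zeta^2/100$. By (4.2), $p(y)\le\zeta$, so it remains to show that $y\in K_k$. Otherwise, self-duality gives $s\in K_k$ with $\langle s,y\rangle<0$. By (4.3), $m(s)\le16m(y)+6\tau\le\zeta^2/4$. Then $p(s)\le\zeta$ by (4.2), so $s\in W_k$. This contradicts $y\in W_k^*$. □

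### 4.2 The barriers

For a measurable cone $C$, let $\varphi_C(x)=\int_Ce^{-\langle x,y\rangle}dy$. If $C$ is proper, then $\ln\varphi_C$ is, up to a constant, the universal barrier of $C^*$ (Güler [7]). By Bubeck and Eldan [5, Section 2.1], it is an $n$-normal barrier. Thus

$$U_k=\ln\varphi_{K_k}$$

is an $n$-normal barrier for $K_k$, and it has level $k$. The barrier $U_n$ may reveal all the signs at once, so we have to modify it. The next lemma shows that a tiny modification is enough.

**Lemma 5** *Let $2\le k<n$, $x\in Z_k(2nt_k)\cap\operatorname{int}K_{k+1}$ and $x\pm h\in K_{k+1}$. Then*

$$\Big|\frac{d^j}{d\xi^j}(U_k-U_{k+1})(x+\xi h)\Big|_{\xi=0}=O(n^{2+j}\epsilon^2),\qquad j=0,1,2,3.$$

Proof:
By Lemma 4, $x\in\operatorname{int}W$. We may assume $T(x)=1$. Choose $a=a_{ki}$ with $\langle a,x\rangle=m(x)$, and put

$$\beta=400/\zeta^2,\qquad \delta=\beta\,m(x)\le800n\epsilon^2,\qquad Sy=y+\beta\langle x,y\rangle a.$$

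Let $y\in W^*\setminus\{0\}$. Then $Sy\in W^*$, $\langle x,Sy\rangle=(1+\delta)\langle x,y\rangle$ and $T(Sy)\ge\beta\langle x,y\rangle>0$. By (4.3),

$$m(Sy)\le2/\beta+18\,m(x)+6\tau<\zeta^2/100.$$

Hence $SW^*\subset W$ by (4.7). Since $\det S=1+\delta$, a change of variables gives $\varphi_W(x)\ge(1+\delta)^{1-n}\varphi_{W^*}(x)$. In view of (4.5),

$$\varphi_{K_l\setminus W}(x)=O(n^2\epsilon^2)\,\varphi_W(x),\qquad l=k,\,k+1. \tag{4.8}$$

The linear forms $T$ and $\langle a_{ki},\cdot\rangle$ are nonnegative at $x\pm h$. Therefore $m(x\pm h/2)\le3m(x)$, and $x\pm h/2\in W$ by (4.7). It follows that $|\langle h,y\rangle|\le2\langle x,y\rangle$ on $W^*$.

For a measurable cone $C\subset W^*$, polar coordinates give

$$\varphi_C(x+\xi h)=(n-1)!\int_{\omega\in C,\ \|\omega\|=1}\langle x+\xi h,\omega\rangle^{-n}\,d\omega.$$

This function is holomorphic in a neighborhood of the complex disc $|\xi|\le1/(8n)$. On that disc it differs from $\varphi_C(x)$ by at most $\frac13\varphi_C(x)$, because $(1-\frac1{4n})^{-n}\le\frac43$. By (4.8), the two functions

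$$(U_l-\ln\varphi_W)(x+\xi h)=\ln\Big(1+\frac{\varphi_{K_l\setminus W}(x+\xi h)}{\varphi_W(x+\xi h)}\Big),\qquad l=k,\,k+1,$$

extend holomorphically to the disc, with modulus $O(n^2\epsilon^2)$. It remains to apply Cauchy's estimates to their difference. □

Fix a smooth function $\chi:R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put $K=K_n$, and for $x\in\operatorname{int}K$ let

$$g_k(x)=t_k\sum_{i\le k}\frac{T_k(x)}{\langle a_{ki},x\rangle},\qquad \chi_k(x)=\chi(g_k(x)).$$

Then $\chi_k=1$ where $m_k\le t_k/2$, and $\chi_k=0$ where $m_k\ge nt_k$. Define

$$F=\frac\nu n\,G,\qquad G=U_n+\sum_{k=2}^{n-1}\chi_k\,(U_k-U_{k+1}). \tag{4.9}$$

By Lemma 4, the $k$th term of the sum is defined on $Z_k(2nt_k)\cap\operatorname{int}K$. We extend it by zero to a smooth function on $\operatorname{int}K$. Denote $\Omega_k=Z_k(2\tau_k)$ and $F_L=(\nu/n)U_2$.

**Theorem 2** *The function $F$ is a $\nu$-normal barrier for the self-dual cone $K$. For $Q=I$ and $2\le k\le n$, the following hold.*

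*1) The restrictions of $F$ and $F_*$ to $\Omega_k$, including their domains, have level $k$. On $\Omega_2$ they coincide with $F_L$ and its conjugate.*

*2) Every $x\in\Omega_k\cap\operatorname{int}K$ has $\kappa(x)\ge(\nu\epsilon)^{-2}$.*

*3) The point $\hat x=e_1+e_2$ lies in $\operatorname{int}K$, and $\kappa(\hat x)\le\epsilon^{-3\cdot2^n}$.*

Proof:
The terms of the sum in (4.9) are homogeneous of degree zero, and they are bounded by Lemma 5. So $F$ is $\nu$-logarithmically homogeneous and tends to infinity at the boundary of $K$.

Let us check self-concordance at $x\in\operatorname{int}K$. If $m_k(x)\ge2nt_k$ for all $k<n$, then $G=U_n$ near $x$ and there is nothing to prove. Otherwise, let $k$ be the smallest index with $m_k(x)<2nt_k$. The cutoffs with smaller indices vanish near $x$. By (4.7) we have $x\in W_k$, so by (4.6) the cutoffs with larger indices equal 1 near $x$. Hence, near $x$,

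$$G=U_{k+1}+\chi_k(U_k-U_{k+1}).$$

Take $h$ with $\langle U_{k+1}''(x)h,h\rangle=1$. Then $x\pm h\in K_{k+1}$. Along the line $x+\xi h$, each summand of $g_k$ is multiplied by a factor $(1+b\xi)/(1+b'\xi)$ with $|b|,|b'|\le1$. So the first three derivatives of $g_k$ at $\xi=0$ are $O(g_k(x))$, and those of $\chi_k$ are $O(1)$. By Lemma 5, the first three derivatives of $\chi_k(U_k-U_{k+1})$ are $O(n^5\epsilon^2)$, and hence at most $\epsilon$ in absolute value. Thus $\langle F''(x)h,h\rangle>0$ and

$$\frac{|D^3F(x)[h,h,h]|}{\langle F''(x)h,h\rangle^{3/2}}\le\sqrt{\frac n\nu}\cdot\frac{2+\epsilon}{(1-\epsilon)^{3/2}}\le2,$$

since $n/\nu\le1-1/\nu$.

1) By Lemma 4, the cones $K$ and $K_k$ coincide inside $Z_k(t_k/2)\supset\Omega_k$. On $Z_k(t_k/2)\cap\operatorname{int}K$ we have $\chi_l=1$ for all $l\ge k$. There,

$$G=U_k+\sum_{2\le j<k}\chi_j(U_j-U_{j+1}),$$

which has level $k$ and equals $U_2$ when $k=2$.

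The domain of $F_*$ is also $\operatorname{int}K$. Let $s\in\Omega_k\cap\operatorname{int}K$ and $x=-F_*'(s)$. Choose $a=a_{ki}$ with $\langle s,a\rangle=m(s)T(s)$. By (2.2), $\langle s,a\rangle x-a\in K$, so $m(s)T(s)T(x)\ge T(a)\ge1$. Since $\langle s,x\rangle=\nu$, inequality (4.3) gives

$$m(x)\le(2\nu+16)\,m(s)+6\tau\le(4\nu+38)\tau<t_k/2.$$

So for every barrier that agrees with $F$ on $Z_k(t_k/2)$, the maximum defining the conjugate at $s$ is attained at $x$ and equals $F_*(s)$. This proves the assertions about $F_*$.

2) Some $a=a_{ki}\in K$ has $\langle a,x\rangle\le2\tau_kT_k(x)\le\epsilon\|a\|\|x\|$. Apply (2.5).

3) The ball of radius $\zeta_2$ about $\hat x$ lies in $W_2\subset K$. With $\hat s=-F'(\hat x)$, this gives $\theta_{\hat x}(y)\le\langle\hat s,y\rangle\le\nu\|y\|/\zeta_2$ for $y\in K$. Also $\gamma_u(\hat x)\le\|\hat x\|^2=2$ by (2.4). Hence $\kappa(\hat x)\le2\nu^2\zeta_2^{-2}\le\epsilon^{-3\cdot2^n}$. □

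## 5 Lower complexity bounds

### 5.1 Positive forms

**Theorem 3** *Consider the $2^{n-2}$ instances of Theorem 2, with $Q=I$ and $\hat x=e_1+e_2$. Say that a method succeeds if it outputs $x\in\operatorname{int}K$ with $\kappa(x)<(\nu\epsilon)^{-2}$.*

*1) A deterministic method making fewer than $n-2$ calls fails on some instance.*

*2) A randomized method making fewer than $(n-2)/2$ calls fails on some instance with probability at least $1/2$.*

Proof:
Let $y\ne0$ and suppose that $y^{(j)}\le0$ for some $j\ge3$. If $T_j(y)\le0$, then $y\notin K$ by Lemma 3, whatever the later signs are. Otherwise $y\in\Omega_j$. In both cases, the answer to a call at $y$ has level $j$, and $y$ is not a successful output.

We reveal the signs $\sigma_3,\sigma_4,\dots$ in order. Each time the method names a point $y$, for a call or as its output, we reveal new signs up to and including the first one with $\sigma_j=-\operatorname{sign}\langle e_j,y\rangle$, where $\operatorname{sign}0=1$. Call such a sign a *stop*. At a stop $y^{(j)}\le0$, so all answers are determined by the signs revealed so far. A method making at most $N$ calls can succeed only if the signs run out before the $(N+1)$st stop.

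If $N\le n-3$ and the method is deterministic, we can choose each revealed sign to be a stop. This proves 1).

Now let $\sigma$ be uniformly random. Each revealed sign is a stop with probability $1/2$, independently of the past. So the probability of success is at most that of seeing $N$ or fewer heads in $n-2$ tosses of a fair coin. For $N<(n-2)/2$, this is at most $1/2$. □

The counting in the last paragraph is the familiar argument for the LeadingOnes problem [6].

**Corollary 1** *Relation (1.2) holds. Moreover, $\lfloor\nu\rfloor-3\le\mathcal N(\nu,\infty)\le\nu+1$.*

Proof:
The upper bounds are given by Theorem 1. For the lower bounds, take $\epsilon=c\nu^{-5}$, so that $(\nu\epsilon)^{-2}>\nu^8$. Let $n$ be the largest integer with $n\le\nu-1$ and $\epsilon^{-3\cdot2^n}\le\kappa_0$. Since $\log_\nu(1/\epsilon)=O(1)$,

$$n\ge\min\{\nu,\log_2\log_\nu\kappa_0\}-O(1).$$

If $n\ge3$, Theorems 2 and 3 give $\mathcal N(\nu,\kappa_0)\ge n-2$. If $n\le2$, this inequality is trivial. □

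Since $\epsilon$ may be arbitrarily small, the bound $\lfloor\nu\rfloor-3$ for finite methods holds with any prescribed condition number in place of $\nu^8$.

**Remark 1** *Theorem 3 remains valid if, for $y\notin\operatorname{int}K$, the oracle must also return a separating vector of its choice, that is, a nonzero $s\in K$ with $\langle s,y\rangle\le0$.*

Indeed, let the oracle choose $s$, by a fixed rule, from the first of the cones $W_2\subset\dots\subset W_n=K$ that contains a separating vector. We must check that $W_j$ contains one when $y^{(j)}\le0$. This is clear if $y\notin W_j^*$. Otherwise $m_j(y)\le\tau_j$, so by (4.3) every separating $s\in K$ has $m_j(s)\le22\tau_j$. Then $s\in W_j$ by (4.7).

### 5.2 Nearly positive forms

We return to the oracle of Definition 2.

**Theorem 4** *Let $0<\alpha\le1$, $n\ge5$ and $\nu\ge n+1$. Consider the instances in $R^n$ with a $\nu$-normal barrier and an $\alpha$-positive form.*

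*1) There is a deterministic method that finds a well-conditioned point within $(7\sqrt\nu)^n$ calls on every instance.*

*2) Let $R>0$. For every method, possibly randomized, that makes fewer than $2^{n-5}$ calls, there is an instance with $Q=I$ on which it outputs a point with $\kappa(x)\le R$ with probability at most $1/2$.*

Proof:
1) Let $\tilde x$ solve (1.1) with $\tilde Q$ in place of $Q$, and put $\tilde s=\tilde Q\tilde x$. By (2.4), $\langle\tilde s,y\rangle\ge\|y\|_Q$ on $K$. Also $|\langle\tilde s,y\rangle|\le\sqrt{2\nu}\,\|y\|_Q$ on $R^n$. So $\tilde s=Q\tilde z$ for some $\tilde z$ in the ball $\{z\in\operatorname{range}Q:\|z\|_Q\le\sqrt{2\nu}\}$.

This ball has a $\frac12$-net with at most $(1+4\sqrt{2\nu})^n\le(7\sqrt\nu)^n$ points. Call $F_*$ at $Qz$ for all nonzero $z$ in the net. One of them satisfies $\langle Qz,y\rangle\ge\frac12\|y\|_Q$ on $K$, and then $x=-F_*'(Qz)$ has $\|x\|_Q\le2\nu$. By Lemma 2, any computed $x$ that passes this test has $\kappa(x)\le16\nu^3$.

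2) Take $\sigma=(1,\dots,1)$, and write $K^\epsilon$, $F^\epsilon$, $\Omega^\epsilon$ for the objects $K$, $F$, $\Omega_2$ of Theorem 2. Let $P=P_2$, $v=(e_3-e_4)/\sqrt2$ and

$$By=y+\mu y^{(2)}v+\big(\mu\langle v,y\rangle+\tfrac12\mu^2y^{(2)}\big)e_1,$$

where $\mu>0$ is so small that $\|B\|^2\|B^{-1}\|^2\le1+\alpha$. The map $B$ has determinant 1, fixes $e_1$, and preserves the form $2y^{(1)}y^{(2)}-\|Py\|^2$. So $BL=L$.

Let $V$ be a uniformly random orthogonal matrix fixing $e_1$ and $e_2$, and let $M=VB$. We use the instances

$$K=MK^\epsilon,\qquad F(x)=F^\epsilon(M^{-1}x),\qquad K^*=M^{-T}K^\epsilon,\qquad F_*(s)=F^\epsilon_*(M^Ts).$$

The matrix $\tilde Q=\|B\|^2M^{-T}M^{-1}$ shows that $Q=I$ is $\alpha$-positive on $K$.

Define the *offset* of a call at $y$ as the distance from $y/\|y\|$ to $e_1$ if the call is for $F$, and to $e_2$ if it is for $F_*$. We treat the output, which we may assume nonzero, as one more call for $F$. We need two facts.

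*(a) For every $\epsilon$ there is $r>0$ such that, for all $V$, a call with offset less than $r$ gets the same answer as for $F_L$. If it is a call for $F$ at $x\in\operatorname{int}K$, then $\kappa(x)\ge\frac12(\nu\epsilon)^{-2}$.*

Indeed, $ML=L$ and $|\det M|=1$. So $F_L$ is invariant under $M^{-1}$, and its conjugate is invariant under $M^T$. Also $M^{-1}e_1=e_1$ and $M^Te_2=e_2$, and the open cone $\Omega^\epsilon$ contains $e_1$ and $e_2$. Thus (a) follows from Theorem 2 and the comparison of $Q$ with $\tilde Q$.

*(b) For every $r>0$ and all sufficiently small $\epsilon$, any fixed call with offset at least $r$ falls in the domain with probability at most $2^{3-n}$.*

To see this, let $D_0$ be the cone generated by $v,e_3,\dots,e_n$. It occupies the fraction $\frac38\cdot2^{4-n}<2^{3-n}$ of the unit sphere of $\operatorname{range}P$. Choose a relatively open cone $D\supset D_0\setminus\{0\}$, not containing 0, that occupies a fraction at most $2^{3-n}$.

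Since $PBy=Py+\mu y^{(2)}v$, every unit vector $x\in BR^n_+$ other than $e_1$ has $Px\in D$. Since $K^\epsilon\subset A_n^*$, all limits of unit vectors of $BK^\epsilon$, as $\epsilon\to0$, lie in $BR_+^n$. By compactness, for small $\epsilon$ every unit vector $x\in BK^\epsilon$ with $\|x-e_1\|\ge r$ has $Px\in D$. So a call for $F$ at $y$ with offset at least $r$ can fall in $K$ only if $V^TPy\in D$. This event has probability at most $2^{3-n}$. For $F_*$ we have $PB^{-T}y=Py-\mu y^{(1)}v$, and the same argument applies with $-v$ and $e_2$ in place of $v$ and $e_1$. This proves (b).

It remains to hide the scale at which (a) gives way to (b). Put $N=2^{n-5}-1$, $J=2^{N+3}$ and $r_0=1$. For $j=1,\dots,J$, choose $\epsilon_j$ by (b) for $r=r_{j-1}$, with $\frac12(\nu\epsilon_j)^{-2}>R$. Then choose $r_j<r_{j-1}$ by (a) for $\epsilon=\epsilon_j$. Fix $\hat x\in\operatorname{int}L$ with offset less than $r_J$. By (a), it is interior to all these cones. Draw $j$ uniformly, independently of $V$, and take $\epsilon=\epsilon_j$.

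Fix a deterministic method making at most $N$ calls. In its $j$th *reference run*, calls with offset less than $r_j$ are answered as for $F_L$, and all other calls are declared outside the domain. This run does not depend on $V$.

Each call has at most two possible reference answers. So the $J$ reference runs together contain at most $2^{N+1}$ distinct calls, outputs included. The intervals $[r_j,r_{j-1})$ are disjoint. Hence the probability that the $j$th run contains an offset in $[r_j,r_{j-1})$ is at most $2^{N+1}/J=\frac14$. By (b), the probability that one of its calls with offset at least $r_{j-1}$ falls in the true domain is at most $(N+1)2^{3-n}=\frac14$.

If neither event occurs, the true run equals the reference run. Its output is then outside $\operatorname{int}K$ or, by (a), has $\kappa(x)>R$. Averaging over the random choices of a randomized method completes the proof. □

## 6 Discussion

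### 6.1 The cost of a starting point

In the examples of [13], the starting point is given by a formula, and all the work goes into following the path. For positive forms on general cones, the worst case has the opposite proportions. Following the path still takes $O(\sqrt\nu\ln\nu)$ calls, but finding the starting point takes $\nu+O(1)$. At that stage, Hessians and higher derivatives can save a deterministic method only a constant number of calls over scheme (3.1). Relation (1.2) also shows when the data-independent bound becomes the relevant one: at $\kappa_0=\nu^{\Theta(2^\nu)}$.

### 6.2 Scope of the lower bounds

Our lower bounds concern methods that see the cone only through its barriers. They do not limit methods designed for a known cone, such as the orthant.

The bound of Theorem 3 survives the addition of separating vectors, but the exponential bound of Theorem 4 does not. Whenever $Qz_k\notin\operatorname{int}K^*$, one can update $z_k$ in (3.1) with a separating vector in place of $x_k$. Novikoff's argument, with $\tilde s$ in place of $Qx^*$, then bounds the number of calls by $2(\nu+1)$. So separating vectors save at most a constant number of calls for positive forms, and exponentially many for forms arbitrarily close to them.

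Three gaps remain. For positive forms, we determine the randomized complexity of finite methods only up to a factor $2+o(1)$. We do not know whether the term $O(\sqrt\nu\ln\nu)$ must be paid in addition to $\nu$. Finally, for $\nu=n+1$ the two bounds of Theorem 4 differ by a factor of order $\ln n$ in the exponent.
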